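# Which reductions strengthen the LP relaxation of prize-collecting Steiner tree problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact solvers for the prize-collecting Steiner tree problem combine reduction techniques with a directed cut relaxation. This article asks when the reductions can improve the bound of the relaxation. Call an inequality *stable* if it holds for all optimal solutions, however the instance is enlarged. We show that every optimal LP solution satisfies every stable inequality that is a clause or has at most one edge variable. In particular, the NP-hard walk-based tests of Rehfeldt and Koch never change the LP value, and their implication cuts never cut off an optimal LP solution. Contractions of the nearest vertex type and the replacement of non-terminals of degree three do not improve the bound either. These results are sharp: a stable inequality with two edge variables can raise the bound, and so can the replacement of a vertex of degree four. All results apply to the bidirected cut relaxation of the classical Steiner tree problem.

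## 1 Introduction

In the prize-collecting Steiner tree problem (PCSTP) one is given a connected graph $G=(V,E)$ with costs $c:E\to\mathbb Q_{>0}$ and prizes $p:V\to\mathbb Q_{\ge0}$. The task is to find a tree $S\subseteq G$ that minimizes
$$C(S):=c(E(S))+p(V\setminus V(S)).$$
In the rooted variant, $S$ must contain a given set $T_f$ of *fixed terminals*. For $p=0$ this is the Steiner tree problem in graphs (SPG).

Exact solvers for these problems rely on two components. The first is the directed cut relaxation [16], whose integrality gap for SPG was recently shown to be below 2 [1, 7]. The second is a collection of reduction tests, see e.g. [2, 8, 11] for SPG and [12, 14] for PCSTP. Rehfeldt and Koch [9, 10] generalized the bottleneck distance of [14] by means of prize-constrained walks. They use the resulting NP-hard distances to delete edges, fix terminals and generate cutting planes. They also show that fixing terminals can improve the LP bound [9, Proposition 8].

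This article asks which reductions can have such an effect. A reduction is justified by an argument about trees, and fractional solutions need not respect that argument. For example, take a path of $n\ge3$ unit edges, close it to a cycle with an edge of cost 2, and fix all vertices. The simplest bottleneck test deletes the long edge. This raises the bound of the *undirected* cut relaxation from at most $(n+2)/2$ to $n$.

For the directed cut relaxation no such example exists. The main result, Proposition 1, is not tied to a particular test. It covers every clause about vertices and edges whose validity survives enlarging the instance. Tests that depend on the absence of edges are treated separately. Table 1 gives an overview.

*Table 1: Effect of reductions on the directed cut relaxation.*

| Technique | Can raise the bound | Proposition |
|---|---|---|
| Stable clause | no | 1 |
| Stable inequality with at most one edge variable | no | 1 |
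| Edge deletion by bottleneck or prize-constrained distance | no | 2 |
| Terminal fixing and cuts from the left-rooted distance | no | 3 |
| Nearest vertex type contraction, with fixed terminals | no | 4 |
| Replacement of a non-terminal of degree at most 3 | no | 5 |
| Stable inequality with two edge variables | yes | 6 |
| Replacement of a non-terminal of degree 4 | yes | 6 |
| Vertex deletion by terminal-regions decomposition | yes | 6 |

For SPG it is known that the LP value is unaffected by the choice of the root, by metric closure, by subdividing edges, and by certain valid constraints [4, 7, 15]. Tight sets are used in [3] to decompose LP solutions in graphs without Steiner claws. Closest in spirit is the work of Shekhovtsov [13], who showed that several persistency criteria in energy minimization carry over to the LP relaxation of that problem. We are not aware of an earlier result of this kind for the bottleneck distance tests, even for SPG.

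### 1.1 Preliminaries and notation

An instance is written $I=(V,E,T_f,c,p)$. Parallel edges are allowed and $T_f$ may be empty. We set $T_p:=\{v\mid p(v)>0\}$ and assume $T_f\cup T_p\ne\emptyset$. For $U\subseteq V$, let $E[U]$ be the set of edges with both ends in $U$, and $\delta(U)$ the set of edges with exactly one. In a digraph, $\delta^-(U)$ and $\delta^+(U)$ are the arcs entering and leaving $U$. We write $\xi^+:=\max\{\xi,0\}$, and $[\cdot]$ for the 0/1 value of a statement.

The formulations of [9] replace each edge by two opposite arcs. For each $t\in T_p\setminus T_f$ they add a terminal $t'$, an arc $(t,t')$ of cost 0, and a *penalty arc* $(v_0,t')$ of cost $p(t)$.

- In *PrizeRCut*, used if $T_f\neq\emptyset$, both $v_0$ and the root $t_r$ are fixed terminals.
- In *PrizeCut*, used if $T_f=\emptyset$, both $v_0$ and the root $r$ are new vertices. Each $t\in T_p$ gets an arc $(t,v_0)$ of cost 0 and an arc $(r,t)$ of cost $M:=p(V)$. The constant $M$ is subtracted from the objective.

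The LP relaxations have arc variables $x\in[0,1]$, with sum at most 1 on the two arcs of an edge. They require $x(\delta^-(U))\ge1$ whenever $U$ avoids the root and contains a fixed terminal or some $t'$.

We mostly work with the subtour elimination form of these relaxations, cf. [4, 6]. For $y\in\mathbb R^E$ and $z\in\mathbb R^V$ put $h(U):=z(U)-y(E[U])$.

**Formulation 1.** *Subtour elimination*
$$\min\ c^Ty+\sum_{v\in V}p(v)(1-z(v))$$
$$h(U)\ge z(k)\quad\text{for all }k\in U\subseteq V,$$
$$h(V)=1,\qquad z(t)=1\ \text{ for all }t\in T_f,\qquad y,z\ge0.$$

Its feasible points are called *LP solutions*, and its optimal value is $v_{LP}(I)$. Every LP solution satisfies $y(e)\le z(u)\le1$ for $u\in e$, and its function $h$ is submodular.

To link the formulations, let $D$ be the bidirected graph together with a new vertex $r$ and arcs $(r,v)$ of cost 0 for all $v\in V$. For capacities $x\geq 0$ on $D$ let
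$$\lambda_x(v):=\min\{x(\delta^-(U))\mid v\in U\subseteq V\}.$$

**Formulation 2.** *Cut$(R)$, for $R\subseteq V$*
$$\min\ c^Tx+\sum_{v\in V}p(v)(1-\lambda_x(v))$$
$$x(\delta^+(r))=1,\quad x(r,v)=0\ \text{ for }v\notin R,\quad \lambda_x(t)=1\ \text{ for }t\in T_f,\quad x\ge0.$$

We say that $x$ *orients* $y$ if, for each edge $e$, its values on the two arcs of $e$ sum to $y(e)$.

**Lemma 1.** *Let $R:=T_p$ if $T_f=\emptyset$, and $R:=\{t_r\}$ otherwise.*

1. *For each LP solution $(y,z)$ there is a feasible $x$ of Cut$(V)$ that orients $y$ and has $\lambda_x=z$. If $T_f\ne\emptyset$, it can be chosen feasible for Cut$(R)$.*
2. *Cut$(V)$, Cut$(R)$, and the relaxation of PrizeCut or PrizeRCut all have the optimal value $v_{LP}(I)$.*
3. *For each optimal solution $x$ of that relaxation there is an optimal LP solution $(y,z)$ such that $x$ orients $y$, $x(\delta^-(v))\le z(v)$ for all $v\in V$, and the penalty arc of each $t$ has value $1-z(t)$.*

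For SPG this is essentially the equivalence proved in [4]. A proof is given in Appendix A.1.

## 2 Reductions by exchange arguments

A walk that proves an edge useless still does so after further vertices have been added to the graph. This section shows that this property alone forces the LP to respect the conclusion.

### 2.1 Enlarging the instance

An instance $(V',E',T'_f,c',p')$ is an *extension* of $I$ if $G$ is an induced subgraph of $(V',E')$, costs and prizes agree on $G$, and $T_f\subseteq T_f'$. If $S'$ is an optimal solution to an extension, the incidence vector of $(E(S')\cap E,\,V(S')\cap V)$ is called an *optimal trace*. Allowing new fixed terminals is only a convenience, since each can be imitated by two pendant vertices of large prize.

A linear inequality in $(y,z)$ is *stable* if all optimal traces satisfy it. Since $I$ extends itself, a stable inequality can be added to the integer program without losing any optimal solution. A *clause* is an inequality
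$$\sum_{e\in E_1}(1-y(e))+\sum_{v\in V_1}(1-z(v))+y(E_0)+z(V_0)\ge1 \tag{1}$$
with $E_0,E_1\subseteq E$ and $V_0,V_1\subseteq V$. It forbids using all of $E_1\cup V_1$ while using nothing of $E_0\cup V_0$. Deletions, implications and conflicts of any size have this form.

**Proposition 1.** *Every optimal LP solution satisfies*

1. *all stable inequalities with at most one edge variable, and*
2. *all stable clauses.*

The proof takes up the next two subsections.

### 2.2 Splitting a fractional solution

Removing an edge from a tree leaves two components. We need a counterpart of this fact for an LP solution $(y,z)$, which in general is not a convex combination of trees.

A pair $(U,k)$ with $k\in U$ is *tight* if $h(U)=z(k)$. In this case $U$ is also called tight. A set $Z\subseteq V$ is *closed* if $T_f\subseteq Z$ and $k\in Z$ for every tight pair $(U,k)$ with $U\cap Z\ne\emptyset$. Intersections of closed sets are closed.

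A *split* at an edge $\{u,v\}$ is a pair of disjoint sets $A\ni u$ and $B\ni v$ such that $A\cup B$ is closed and every tight set meeting both $A$ and $B$ contains $u$ and $v$.

**Lemma 2.** *Let $(y,z)$ be an LP solution and $e=\{u,v\}\in E$. There are closed sets $Z_\theta$ for $\theta\in[0,1)$, and splits $(A_\theta,B_\theta)$ at $e$ with $A_\theta\cup B_\theta=Z_\theta$ for $\theta<y(e)$, such that:*

1. *for each $w\in V$, the set $\{\theta\mid w\in Z_\theta\}$ has measure $z(w)$;*
2. *for each edge $f\ne e$, the set $\{\theta<y(e)\mid f\notin E[A_\theta]\cup E[B_\theta]\}$ has measure at most $1-y(f)$.*

*Proof.* Put $\gamma:=y(e)$ and
$$g_0(U):=h(U)-\gamma\,[u\in U\text{ or }v\in U],\qquad g_1(U):=h(U)-\gamma\,[v\in U,\ u\notin U],\qquad g_2:=h.$$
These functions are submodular, because
$$g_1(U)=z(U)-y(E[U]\setminus\{e\})-\gamma\,[v\in U],\qquad g_0(U)=g_1(U)-\gamma\,[u\in U]. \tag{2}$$
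Moreover, $0\le g_0\le g_1\le g_2\le g_0+\gamma$.

Let $m_i(w):=\min\{g_i(U)\mid w\in U\}$, so that $m_2=z$. Put $a:=m_1-m_0$ and $b:=m_2-m_1$. Then
$$a,b\ge0,\qquad a+b\le\gamma,\qquad 0\le m_0\le g_0(V)=1-\gamma .$$
We have $a(u)=\gamma$ by (2), and $b(v)=\gamma$ because $g_1(\{v\})=z(v)-\gamma$. Define
$$A_\theta:=\{w\mid\theta<a(w)\},\quad B_\theta:=\{w\mid\theta\ge\gamma-b(w)\},\quad Z_\theta:=A_\theta\cup B_\theta\qquad\text{for }\theta<\gamma,$$
$$Z_\theta:=\{w\mid\theta<\gamma+m_0(w)\}\qquad\text{for }\theta\ge\gamma .$$
The sets $A_\theta\ni u$ and $B_\theta\ni v$ are disjoint. Statement 1 follows from $a+b+m_0=z$. A vertex with $z(w)=1$ has $a(w)+b(w)=\gamma$ and $m_0(w)=1-\gamma$, so every $Z_\theta$ contains $T_f$.

*Uncrossing.* Let $i<j$, let $X$ attain $m_j(k)$, let $w\in X$, and let $Y$ attain $m_i(w)$. Assume that $i=0$ or $\{u,v\}\not\subseteq X$. In either case $(g_j-g_i)(X\cap Y)\le(g_j-g_i)(X)$. Together with the submodularity of $g_i$ this gives
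$$m_j(w)+m_i(k)\le g_j(X\cap Y)+g_i(X\cup Y)\le g_j(X)+g_i(Y)=m_j(k)+m_i(w). \tag{3}$$
For $w=k$ equality holds throughout. Hence some superset of $X$ attains $m_i(k)$.

*Closed sets and splits.* Let $(U,k)$ be tight, so that $U$ attains $m_2(k)$, and let $w\in U$. Some superset of $U$ attains $m_0(k)$, so $m_0(w)\le m_0(k)$. Thus $Z_\theta$ is closed for $\theta\ge\gamma$. For $\theta<\gamma$ there are two cases.

- If $u,v\in U$, then $m_0(k)\le z(k)-\gamma$. Hence $a(k)+b(k)=\gamma$ and $k\in Z_\theta$.
- Otherwise, (3) with $(i,j)=(1,2)$ and $X=U$ gives $b(w)\le b(k)$, and some superset of $U$ attains $m_1(k)$. Applying (3) to this superset with $(i,j)=(0,1)$ gives $a(w)\le a(k)$. So $U$ meets $A_\theta$ only if $k\in A_\theta$, and it meets $B_\theta$ only if $k\in B_\theta$. In particular, it does not meet both.

Therefore $(A_\theta,B_\theta)$ is a split.

*Statement 2.* The set in question is an interval of length $\gamma-a(w)-b(w')$, where $w$ and $w'$ are ends of $f$ minimizing $a$ and $b$, respectively. We claim that
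$$m_1(w')\le m_1(w)+z(w')-y(f).$$
Let $U$ attain $m_1(w)$. If $w'\in U$, the claim follows from $y(f)\le z(w')$. Otherwise it follows by evaluating (2) at $U\cup\{w'\}$. Consequently,
$$a(w)+b(w')=m_1(w)-m_0(w)+z(w')-m_1(w')\ge y(f)-m_0(w)\ge y(f)-1+\gamma.\qquad\square$$

### 2.3 Building an extension

A *skeleton* of $(y,z)$ consists of a nonempty closed set $Z$, a partition of $Z$, and a set $F\subseteq E[Z]$ of edges with positive $y$-value, such that:

- $F$ forms a spanning tree on the parts;
- for every tight set $U$ meeting $Z$, the parts that meet $U$ are connected by $F\cap E[U]$.

A nonempty closed set is a skeleton with one part. A split at an edge $e$ with $y(e)>0$ is a skeleton with two parts. Let $\chi^H$ denote the incidence vector of a subgraph $H$.

**Lemma 3.** *Consider a skeleton of an LP solution $(y,z)$ and put $H_0:=(Z,F)$. Let $H\subseteq G$ contain $Z$ and become a tree when each part is identified to one vertex. Then $(y,z)+\varepsilon(\chi^H-\chi^{H_0})$ is an LP solution for all small $\varepsilon>0$.*

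*Proof.* Only the variables of $F$ can decrease, and $z$ does not change on $Z\supseteq T_f$.

For $U\subseteq V$, take the subgraph of $H$ induced by $U$ and identify vertices that lie in the same part. The result is a forest. Let $\kappa(U)$ be its number of components, and define $\kappa_0(U)$ in the same way for $H_0$. The identification removes equally many vertices in both cases, so $h(U)$ changes by $\varepsilon(\kappa(U)-\kappa_0(U))$. In particular, $h(V)$ does not change.

It remains to check the tight pairs $(U,k)$. If $U$ meets $Z$, then $k\in Z$ and $\kappa_0(U)=1\le\kappa(U)$. Otherwise $\kappa_0(U)=0$, and $z(k)$ grows by $\varepsilon[k\in V(H)]\le\varepsilon\kappa(U)$. $\square$

**Lemma 4.** *If $(y,z)$ is optimal, then $\chi^{(Z,F)}$ is an optimal trace for each of its skeletons. If the empty set is closed, the zero vector is an optimal trace.*

*Proof.* For each part add a new vertex of prize 0 and join it to all vertices of that part. Give the new edges a common positive cost smaller than all other costs. Fix $Z$ and the new vertices. The new edges together with $F$ form a feasible solution $S_0$ to this extension.

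An optimal solution $S'$ is a minimum spanning tree on its vertex set, so it contains all new edges. Deleting the new vertices from $S'$ leaves a subgraph $H$ as in Lemma 3. The step in that lemma changes the LP objective by $\varepsilon(C(S')-C(S_0))$. This cannot be negative, so $S_0$ is optimal.

If the empty set is closed, then $T_f=\emptyset$. Attach a new fixed terminal by one edge of cost greater than $p(V)$. This vertex alone is an optimal solution. $\square$

*Proof of Proposition 1.* Let $(y,z)$ be optimal. The case $E=\emptyset$ is trivial.

1\) Apply Lemma 2 to the edge $e$ that occurs in the inequality, or to any edge if none occurs. By Lemma 4, for each $\theta$ there is an optimal trace with vertex set $Z_\theta$ that contains $e$ exactly if $\theta<y(e)$. All these traces satisfy the inequality. Integrating over $\theta$ shows that $(y,z)$ satisfies it too.

2\) Suppose that the left-hand side of (1) has value $\sigma<1$ at $(y,z)$. We construct an optimal trace that violates (1). Note that $y>0$ on $E_1$ and that $E_0\cap E_1=\emptyset$.

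If $E_1=\emptyset$, apply Lemma 2 to any edge. The values $\theta$ for which $Z_\theta$ misses a vertex of $V_1$ or meets $V_0$ have measure at most $\sigma$. So some closed set contains $V_1$ and avoids $V_0$. By Lemma 4 it is the vertex set of an optimal trace without edges, and this trace violates (1).

Now let $E_1\neq\emptyset$, and apply Lemma 2 to some $e\in E_1$. Discard all $\theta\ge y(e)$, all $\theta$ excluded in the previous paragraph, and all $\theta$ for which an edge of $E_1\setminus\{e\}$ lies in neither $E[A_\theta]$ nor $E[B_\theta]$. The discarded values have measure at most $\sigma$. Any remaining value gives a split $(A_e,B_e)$. Do this for each $e\in E_1$ and put
$$Z:=\bigcap_{e\in E_1}(A_e\cup B_e).$$
This set is closed, contains $V_1$ and all ends of edges in $E_1$, and avoids $V_0$.

We claim that every nonempty $Y\subseteq Z$ has a partition on which $E_1\cap E[Y]$ is a spanning tree, and in which the parts meeting any tight set $U$ are connected by $E_1\cap E[Y\cap U]$. If $E_1\cap E[Y]$ is empty, take a single part. Otherwise choose an edge $e$ in it, and partition $Y\cap A_e$ and $Y\cap B_e$ by induction on $|Y|$. The only edge of $E_1$ between these two sets is $e$, and a tight set meeting both contains the ends of $e$. So the union of the two partitions is as claimed.

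For $Y=Z$ we obtain a skeleton with $F=E_1$. By Lemma 4 its incidence vector is an optimal trace, and it violates (1). $\square$

### 2.4 Returning to the walks

We recall the distances of [9]. A $(u,v)$-walk is *prize-constrained* if it visits no vertex of $T_p\cup\{u,v\}$ twice. The *prize-collecting cost* of a subwalk is the cost of its edge set minus the prizes of its vertices other than its ends. For such a walk, take the largest prize-collecting cost of a subwalk with both ends in $T_p\cup\{u,v\}$. The minimum of this quantity over all prize-constrained $(u,v)$-walks is $d_{pc}(u,v)$. The *left-rooted* distance $d^-_{pc}(u,v)$ is defined in the same way, using only subwalks that start at $u$.

For edge deletion we use a distance that gives an even stronger test. Let $A\ni u$ and $B\ni v$ be disjoint with $T_f\subseteq A\cup B$. A *connector* is a tree $Q\subseteq G$ with exactly one vertex in $A$ and exactly one in $B$. Define
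$$d^*_I(u,v):=\max_{A,B}\ \min_Q\ \big(c(E(Q))-p(V(Q)\setminus(A\cup B))\big).$$
Choosing $A\cup B=V$ shows that $d^*_I>0$. Adding edges cannot increase $d_I^*$, and $d^*_I(u,v)$ is at most the cost of any $(u,v)$-path.

The argument of [9, Proposition 1] shows that $d^*_I\le d_{pc}$. Indeed, take the piece of a walk that ends at its first vertex in $B$ and starts at the last preceding vertex in $A$. A spanning tree of this piece is a connector. Prolonging the piece to the nearest vertices of $T_p\cup\{u,v\}$ collects no further prize. For SPG the same piece has no inner terminal, so $d^*_I$ is also at most the bottleneck Steiner distance [2].

**Proposition 2.** *Let $e=\{u,v\}\in E$.*

1. *If $c(e)>d^*_I(u,v)$, in particular if $c(e)>d_{pc}(u,v)$, then $y(e)=0$ in every optimal LP solution.*
2. *If $I-e$ is connected and $c(e)\ge d^*_{I-e}(u,v)$, then $y(e)=0$ in some optimal LP solution.*

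*In both cases $v_{LP}(I-e)=v_{LP}(I)$.*

*Proof.* Let $(y,z)$ be optimal, and in the second case choose it with minimum $y(e)$. Suppose that $y(e)>0$. Lemma 2 provides a split $(A,B)$ at $e$. Let $Q$ be a best connector for it, in $I$ or in $I-e$, respectively. Apply Lemma 3 with $H=(A\cup B\cup V(Q),E(Q))$. In the first case the objective decreases. In the second case it does not increase, while $y(e)$ decreases. Both are contradictions. $\square$

**Proposition 3.** *If $p(t)>d^-_{pc}(t,v)$, then $z(v)\le z(t)$ in every optimal LP solution.*

*Proof.* The argument of [9, Proposition 5] works in every extension. If a solution contains $v$ but not $t$, follow a best walk from $t$ until it first reaches the solution. This piece has prize-collecting cost at most $d^-_{pc}(t,v)<p(t)$, so adding a spanning tree of it improves the solution. Hence $z(v)\le z(t)$ is stable, and Proposition 1 applies. $\square$

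Thus, once $v$ is fixed, fixing $t$ as well does not change the LP value. Furthermore, [9, Section 4.1] separates the cuts
$$x(\delta^-(v))+x(v_0,t')\le1\qquad\text{for }p(t)>d^-_{pc}(t,v).$$
By Lemma 1, at an optimal solution of the relaxation the left-hand side is at most $z(v)+1-z(t)\le1$. So these cuts cannot improve the bound, even if $d^-_{pc}$ is computed exactly.

## 3 Changing the graph locally

The following two reductions depend on knowing all edges of a cut or all edges at a vertex. Their conclusions are in general not stable, so they need separate arguments.

### 3.1 Contracting edges

The next condition is the one behind the classical nearest vertex and short links tests [2, 8].

**Proposition 4.** *Let $X\subset V$ and $e\in\delta(X)$. Let $P$ be a path through $e$ from $t_1\in X$ to $t_2\notin X$, and let $L$ be its cost. Suppose that $c(f)\ge L$ for all $f\in\delta(X)\setminus\{e\}$, and that each $t_i$ is fixed or has $p(t_i)\ge L$. Then some optimal LP solution satisfies*
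$$y(e)=z(t_1)=z(t_2).$$
*If $t_1,t_2\in T_f$, contracting $e$ to a fixed terminal lowers $v_{LP}$ by exactly $c(e)$.*

*Proof.* No edge of $\delta(X)\setminus\{e\}$ lies on $P$. We can therefore raise the costs of these edges and the prizes of $t_1,t_2$ slightly, and pass to the limit by compactness. So assume that all inequalities in the hypothesis are strict, and let $(y,z)$ be optimal. Submodularity gives:

(∗) If $(U,k)$ and $(U',k')$ are tight and $k\in U'$, then $(U\cap U',k)$ and $(U\cup U',k')$ are tight.

For $w\in V(P)$, let $Z$ be the set of all $k$ for which some tight pair $(U,k)$ has $w\in U$. This set contains $w$ and $T_f$, and it is closed by (∗). If $t_1\notin Z$, then attaching the subpath of $P$ from $t_1$ to its first vertex in $Z$ improves $(y,z)$ by Lemma 3. Hence $t_1\in Z$, and so $z(w)\le z(t_1)$. By symmetry, $z(t_1)=z(t_2)=:\zeta$. Taking $w\in e$ gives $y(e)\le\zeta$.

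Taking $w=t_2$ shows that there is a tight pair $(U,t_1)$ with $t_2\in U$. Choose $U$ minimal. By (∗), every tight set containing $t_1$ and $t_2$ contains $U$.

Add a new edge $\{t_1,t_2\}$ of cost $L$ and value 0. By Proposition 2, $(y,z)$ remains optimal. By the choice of $U$, a small amount can be shifted to the new edge from any $f\in E[U]$ with $y(f)>0$. Thus all such $f$ have $c(f)\le L$, and $e$ is the only edge of $E[U]\cap\delta(X)$ that can have positive value. It follows that
$$\zeta=h(U)\ge h(U\cap X)+h(U\setminus X)-y(e)\ge2\zeta-y(e),$$
so $y(e)=\zeta$.

Finally, the LP solutions with $y(e)=1$ correspond to those of the contracted instance. Sets containing both ends of $e$, or neither, have the same value of $h$ in the two instances. For a set containing exactly one end, adding the other end does not increase $h$, so its constraints are implied. $\square$

### 3.2 Replacing vertices

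Let $w\notin T_p\cup T_f$ be joined by one edge $e_i$ to each of its neighbors $u_i$. Let $I^w$ arise by deleting $w$ and adding an edge $\{u_i,u_j\}$ of cost $c(e_i)+c(e_j)$ for every pair of neighbors.

The *non-terminal of degree $k$* test [2, 14] permits this replacement if every set of at least three neighbors has a spanning tree, measured in bottleneck distances, that costs no more than the star joining the set to $w$. For an instance $J$, let $\operatorname{mst}_J$ be the cost of a minimum spanning tree on all the $u_i$ with respect to $d^*_J$.

**Proposition 5.** *The equality $v_{LP}(I^w)=v_{LP}(I)$ holds if $w$ has degree at most 2. It also holds if $w$ has degree 3 and*
$$\operatorname{mst}_{I^w}\le c(\delta(w))\qquad\text{or}\qquad\operatorname{mst}_I<c(\delta(w)).$$

The proof can be found in Appendix A.2. For SPG, the bottleneck Steiner distances between the neighbors agree in $I$ and $I^w$. So the first condition covers the classical test, including the case of equality.

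The classical SPG tests covered by Propositions 2, 4 and 5 preserve the optimal value, up to the cost of contracted edges. Any sequence of them therefore leaves the difference between the optimum and the LP value unchanged. In particular, they can solve an instance completely only if its bidirected cut relaxation has no gap.

## 4 Reductions that raise the bound

All examples in this section are SPG instances based on the wheel that also appears in [9]. The wheel has a center $w$, vertices $u_1,u_2,u_3$, and fixed terminals $t_{12},t_{13},t_{23}$. The spoke $e_i=\{w,u_i\}$ costs $s_i$. The rim edges $\{u_i,t_{ij}\}$ and $\{u_j,t_{ij}\}$ cost $\alpha$. Setting $y=\frac12$ on all edges, $z(u_i)=\frac12$, and $z=1$ elsewhere gives an LP solution of cost
$$3\alpha+\tfrac12(s_1+s_2+s_3). \tag{4}$$

**Lemma 5.** *Let $w$ be fixed, and put $\pi_{ij}:=(s_i+s_j-s_l)/2$ for $\{i,j,l\}=\{1,2,3\}$. If all $\pi_{ij}\in(0,\alpha]$, then (4) is the LP value. If all $\pi_{ij}\in(0,\alpha)$, every optimal LP solution has value $\frac12$ on each spoke.*

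*Proof.* Orient an LP solution with root $w$ by Lemma 1. Add up the cut inequalities of the sets $\{t_{ij}\}$ with weight $\alpha$ and those of the sets $\{t_{ij},u_i,u_j\}$ with weight $\pi_{ij}$. The right-hand sides sum to (4).

The arcs $(w,u_i)$ and $(u_i,t_{ij})$ receive exactly their cost as coefficient. An arc $(t_{il},u_i)$ receives $\pi_{ij}\le\alpha$, and an arc $(u_i,w)$ receives 0. This proves the bound. In the strict case, equality forces the last two kinds of arcs to have value 0, and $x(w,u_i)+x(w,u_j)=1$ for all $i\ne j$. $\square$

**Proposition 6.** *Each of the following can strictly increase the LP value:*

1. *adding a stable inequality with two edge variables;*
2. *the non-terminal of degree 4 test;*
3. *the terminal-regions test of [9].*

*Proof.* 1) Let $\alpha=4$ and $s=(6,5,4)$, and fix $w$. For $i<j$, the edge $e_i$ is the unique most expensive edge of the cycle through $w,u_i,t_{ij},u_j$. An optimal solution to any extension is a minimum spanning tree on its vertices, so it cannot contain both $e_i$ and $u_j$. Hence
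$$y(e_1)+y(e_2)+z(u_3)\le1 \tag{5}$$
is stable. By Lemma 5, its left-hand side is at least $\frac32$ at every optimal LP solution.

2\) Keep these costs, but let $w$ be a non-terminal and join it to a new fixed terminal $t_0$ at cost 1. The LP value is at most $20.5$.

The bottleneck Steiner distance is at most 4 between $u_i$ and $u_j$, and at most $1+s_j$ between $t_0$ and $u_j$. For $\{t_0,u_i,u_j\}$ with $i<j$, the test condition holds because $1+s_j+4<1+s_j+s_i$. For $\{u_1,u_2,u_3\}$ it holds because $8<15$, and for all four neighbors because $13<16$.

In $I^w$, the edges $\{u_i,u_j\}$ can be deleted without changing the LP value, by Proposition 2. What remains is the wheel with center $t_0$ and $s=(7,6,5)$. By Lemma 5 its LP value is 21.

3\) The test [9, Proposition 2] partitions $V$ into connected regions with one terminal each. The radius of a region is the distance from its terminal to the nearest vertex outside it. An optimal solution containing a non-terminal $w$ costs at least the sum of the distances from $w$ to its two nearest terminals, plus the sum of all radii except the two largest.

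Let $\alpha=7$ and $s=(4,4,4)$, with $w$ a non-terminal. For every partition this bound is at least $11+11+7=29$. Four rim edges form a solution of cost 28, so the test deletes $w$.

Before the deletion, the LP value is at most 27 by (4). Afterwards, every LP solution satisfies
$$\sum_i z(u_i)+2=y(E)\le2\sum_i z(u_i).$$
Thus $y(E)\ge4$, and the LP value is 28. $\square$

Inequality (5) is the clique inequality of three stable clauses. Exchange arguments can therefore strengthen the relaxation when their conclusions are combined, although no single clause does.

The invariance results concern the complete relaxations defined in Section 1.1. They make no claim about relaxations with further constraints, or about the extended reductions of [11]. An implication cut may also still be violated while only some cuts have been separated, or after branching has deleted a vertex of its walk.

## A Further proofs

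### A.1 Proof of Lemma 1

*From Formulation 1 to Formulation 2.* Let $(y,z)$ be an LP solution. Put $\beta:=z$ if $T_f=\emptyset$, and $\beta(v):=z(v)-[v=t_r]$ otherwise. Then $\beta\ge0$ and $y(E[U])\le\beta(U)$ for all $U$. By the fractional form of Hall's theorem, $y$ has an orientation with in-degree at most $\beta(v)$ at each $v$.

Choose $x(r,v)$ so that the total in-degree of $v$ becomes $z(v)$. Then $x(\delta^-(U))=h(U)$ for all $U\subseteq V$. Hence $\lambda_x=z$ and $x(\delta^+(r))=1$, and in the rooted case $x(r,t_r)=1$. This proves statement 1.

If $T_f=\emptyset$, choose such an $x$ with $\sum_{t\in T_p}x(r,t)$ maximum. Suppose that $v\notin T_p$ has $x(r,v)>0$ and reaches some $t\in T_p$ along arcs of positive value. Reversing a small amount on this path, and moving the same amount from $(r,v)$ to $(r,t)$, contradicts the choice of $x$. So no flow to $T_p$ uses an arc $(r,v)$ with $v\notin T_p$. The capacity of these arcs can be moved to any $(r,t)$ with $t\in T_p$ without increasing the objective. Thus Cut$(V)$ and Cut$(R)$ have value at most $v_{LP}(I)$.

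*From Formulation 2 to Formulation 1.* Let $x$ be optimal for Cut$(V)$ or Cut$(R)$, and let $v\in V$. We use an argument that goes back to Lovász [5]. Take a maximum $r$–$v$ flow that sends nothing out of $v$; it saturates $(r,v)$. Let $x'$ equal this flow on $\delta^-(v)$ and equal $x$ elsewhere. Then $\lambda_{x'}(v)=\lambda_x(v)$.

Let $X$ attain $\lambda_x(v)$. All arcs entering $X$ are saturated, so $x'$ and $x$ differ only on arcs inside $X$. Sets not containing $v$ keep their cut value. For $v,w\in U$, submodularity yields
$$x'(\delta^-(U))\ge x'(\delta^-(U\cup X))+x'(\delta^-(U\cap X))-x'(\delta^-(X))\ge\lambda_x(w).$$
Hence $\lambda_{x'}=\lambda_x$. Since $c>0$, optimality forces $x'=x$, that is, $x(\delta^-(v))=\lambda_x(v)$.

Let $y$ be the vector oriented by $x$, and let $z:=\lambda_x$. Then $h(U)=x(\delta^-(U))$, so $(y,z)$ is an LP solution with the same objective value. It is therefore optimal.

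*PrizeCut and PrizeRCut.* Restrict a feasible solution of the relaxation to $D$, with $x(r,t_r):=1$ in the rooted case. Put $\rho:=x(\delta^+(r))\ge1$. The cuts $U\cup\{t'\}$ with $t\in U\subseteq V$ show that the penalty arc of $t$ has value at least $(1-\lambda_x(t))^+$. So the objective is at least
$$c^Tx+M(\rho-1)+\sum_{t\in T_p}p(t)(1-\lambda_x(t))^+,$$
where the middle term vanishes in the rooted case.

We have $1-\lambda/\rho\le(1-\lambda)^++1-1/\rho$ for $\lambda\ge0$, and $1-1/\rho<\rho-1$ for $\rho>1$. Hence the objective is at least that of $x/\rho$ in Cut$(R)$. Equality requires $\rho=1$ and value $1-\lambda_x(t)$ on each penalty arc.

Conversely, an optimal $x$ of Cut$(R)$ respects the upper bounds of the relaxation, by the previous step. Give each penalty arc the value $1-\lambda_x(t)$, and give the added arcs $(t,t')$ and $(t,v_0)$ the value 1. Consider a set $U$ that avoids the root. If it contains a fixed terminal, its cut inequality holds. Otherwise let $t'\in U$.

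- If $t\notin U$, the arc $(t,t')$ enters $U$.
- If $t\in U$ and $v_0\notin U$, the cut has value at least $\lambda_x(t)+1-\lambda_x(t)$.
- If $v_0\in U$, we are in the unrooted case. Then some arc of value 1 into $v_0$ enters $U$, or $T_p\subseteq U$ and all root arcs enter $U$.

Statements 2 and 3 follow. $\square$

### A.2 Proof of Proposition 5

Let $I^+$ be $I$ together with the new edges of $I^w$. By Proposition 2, $v_{LP}(I^+)=v_{LP}(I)$. The LP solutions of $I^w$ are those of $I^+$ with $z(w)=0$, so $v_{LP}(I^w)\ge v_{LP}(I)$.

Take an optimal LP solution $(y,z)$ of $I$ that comes from Cut$(R)$ as in Appendix A.1. Put $\zeta:=z(w)$ and $y_i:=y(e_i)$, with $y_i:=0$ for missing edges. Since $w\notin R$, we have $\Phi:=y_1+y_2+y_3-\zeta\ge0$. Define
$$\phi_{ij}:=(y_i+y_j-\zeta)^+,\qquad\tau:=\phi_{12}+\phi_{13}+\phi_{23}-\Phi.$$

*Balancing the star.* Define $(y',z')$ on $I^+$ as follows, leaving all other values unchanged:

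- the new edge $\{u_i,u_j\}$ gets $y'_{ij}:=\phi_{ij}-\tau^+$;
- each $e_i$ gets $|\tau|$;
- $z'(w):=\tau$ if $\tau\ge0$, and $z'(w):=2|\tau|$ otherwise.

Let $\{i,j,l\}=\{1,2,3\}$. We have $\phi_{ij}-\tau=\Phi-\phi_{il}-\phi_{jl}$. This equals $\zeta-y_l\ge0$ if both subtracted terms are positive. Otherwise it is nonnegative because each term is at most $\Phi$. So $y'\ge0$. Moreover,
$$|\tau|+y'_{ij}+y'_{il}=\Phi-\phi_{jl}\le y_i, \tag{6}$$
so the objective has not increased.

To check feasibility, let $U\subseteq V\setminus\{w\}$, $\Delta:=\{i\mid u_i\in U\}$, and
$$\mu:=h(U)-\Big(\sum_{i\in\Delta}y_i-\zeta\Big)^+=\min\{h(U),h(U\cup\{w\})\}.$$
Then $\mu\ge z(k)$ for all $k\in U$. With $h'$ denoting the function of $(y',z')$, the pair $\big(h'(U)-\mu,\ h'(U\cup\{w\})-\mu\big)$ takes the following values.

| Size of $\Delta$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\tau\ge0$ | $(0,\tau)$ | $(0,0)$ | $(\tau,0)$ | $(2\tau,0)$ |
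| $\tau<0$ | $(0,-2\tau)$ | $(0,-\tau)$ | $(0,0)$ | $(-\tau,0)$ |

All entries are nonnegative, so the constraints with $k\ne w$ hold. The last column gives $h'(V)=1$.

The original constraint for $(U\cup\{w\},w)$ reads $h(U)\ge\sum_{i\in\Delta}y_i$. By (6) it implies $h'(U)\ge|\Delta|\,|\tau|$, which is the same constraint for $(y',z')$. Thus $(y',z')$ is an optimal LP solution of $I^+$.

If $\tau=0$, then $z'(w)=0$ and we are done. This is always the case for degree at most 2.

*Moving the center.* Let $J$ be $I^w$ or $I^+$. Number the neighbors so that
$$\operatorname{mst}_J=d^*_J(u_1,u_2)+d^*_J(u_1,u_3).$$
Add to $J$ two edges $\{u_1,u_2\}$ and $\{u_1,u_3\}$ with these distances as costs. By Proposition 2 the LP value does not change.

Orient $(y',z')$ by Lemma 1 and identify $w$ with $u_1$, letting the two added edges take the places of $e_2$ and $e_3$. If $J=I^+$, keep a copy of $w$ with capacity 0 on all its arcs. The identification does not decrease $\lambda_x$ at any vertex other than $w$. Lemma 1, applied to Cut$(V)$, therefore gives
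$$v_{LP}(J)\le v_{LP}(I)+|\tau|\,\big(\operatorname{mst}_J-c(\delta(w))\big).$$

Under the first condition of the proposition, $J=I^w$ yields the claim. Under the second, take $J=I^+$. Since $\operatorname{mst}_{I^+}\le\operatorname{mst}_I<c(\delta(w))$ and $v_{LP}(I^+)=v_{LP}(I)$, it follows that $\tau=0$. $\square$
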